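\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\epsilon}
\newcommand{\be}{\bar\epsilon}
\newcommand{\nn}{\mathsf{n}}
\newcommand{\sg}{\mathsf{s}}

\title{Off-Policy Policy Gradients in Few Rounds of Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient off-policy policy gradient estimators depend on nuisance functions. These can be fit all at once, from labels whose variance is exponential in the horizon $H$, or by a chain of about $H$ regressions, each of which waits for the previous one. We determine what is possible in between. Given $n$ trajectories and $R$ rounds of calls to a regression oracle with uniform relative accuracy $\eps$, we characterize the minimax mean-squared error, up to factors polynomial in $H$, $R$ and $\log n$ in the error and in $\eps$. Breaking the curse of horizon by regression turns out to be inherently sequential: it takes $\Omega(H/\log(H/\eps))$ rounds, however many regressions each round contains. At long horizons the error falls in two abrupt steps, and the doubly robust rate takes twice as many rounds as consistency. We attain the lower bound with a new multilevel estimator. The lower bound also applies to the regret of off-policy optimization, even when the policy value is linear in the parameter.
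\end{abstract}

\section{Introduction}

Importance sampling estimates a policy gradient from logged trajectories with a variance that can be exponential in the horizon. \citet{KU} showed that in a Markov decision process (MDP) the efficiency bound is only polynomial. Their estimator, EOPPG, attains this bound once four nuisance functions have been fit well enough.

Their Section 3.3 offers two ways to do the fitting. The \emph{Monte-Carlo approach} regresses importance-weighted labels on the state and action. All these regressions can run at the same time, but the labels are exponentially noisy. The authors note that this noise vanishes from the limiting variance and remains a concern in finite samples. The \emph{recursive approach} avoids the noise by moving one time step per regression, so it needs a chain of about $H$ consecutive fits. We ask how far this choice can be improved. In particular, can some doubling scheme break the curse of horizon with $O(\log H)$ consecutive fits?

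\begin{table}[t]
\centering
\caption{Attainable horizons $h=H\log C_1/\log n$ when $\eps=n^{-\alpha}$, $1/4\le\alpha<1/2$, and $R$ is fixed. The thresholds in the last two rows are sharp, both for uniform and for $L^2$ regression guarantees.}
\begin{tabular}{lcc}\toprule
Estimator & Consistent & MSE $n^{-1+o(1)}$\\\midrule
Importance sampling & $h<1$ & $h=o(1)$\\
Best with one round & $h<1+4\alpha$ & $h\le 4\alpha-1$\\
Best with $R$ rounds & $h<1+4R\alpha$ & $h\le 2(R+1)\alpha-1$\\\bottomrule
\end{tabular}
\end{table}

Consider an MDP with times $t=0,\dots,H$, states $s_t$, actions $a_t$ and rewards $r_t$, and write $x_t=(s_t,a_t)$. The state and action spaces are finite but arbitrarily large. We observe $n$ independent trajectories from a known behavior policy $\pi^b$. A target policy $\pi^\theta$ has expected total reward $J(\theta)$. Put
\[
g_t=\partial_\theta\log\pi_t^\theta(a_t\mid s_t),\qquad
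\tilde\nu_t=\frac{\pi^\theta_t(a_t\mid s_t)}{\pi^b_t(a_t\mid s_t)},\qquad
\nu_{t:u}=\prod_{k=t}^u\tilde\nu_k .
\]
With $\E$ denoting expectation under $\pi^b$, our estimand is
\begin{equation}\label{eq:Z}
Z(\theta)=\partial_\theta J(\theta)=\sum_{0\le T'\le T\le H}\E[\nu_{0:T}\,g_{T'}\,r_T].
\end{equation}
We take $\theta$ to be scalar, since the coordinates of a gradient can be estimated in parallel.

Suppose that $\tilde\nu_t\le C_1$, and let $\kappa=\sqrt{C_1^H/n}$ be the scale of the importance sampling error. We show that the best mean-squared error (MSE) after $R$ rounds of $\eps$-accurate regressions is governed by
\begin{equation}\label{eq:Phi}
\Phi(\eps)=\min\Bigl\{\kappa^2,\ \frac1n+\eps^4+\min\{\eps^2,\kappa\eps^{R+1}\}+\min\{1,\kappa\eps^{2R}\}\Bigr\}.
\end{equation}
Here $1/n+\eps^4$ is the usual doubly robust rate, and the last two terms are the price of having few rounds. Our contributions are as follows.
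\begin{description}
\item[(Section \ref{sec:lower})] We prove that $\Phi$ is a lower bound for every estimator. The hard MDPs have two actions and no mismatch between the state distributions of the two policies.
\item[(Section \ref{sec:alg})] We construct an estimator that attains $\Phi$ with polynomially many regressions.
\item[(Section \ref{sec:nuis})] We obtain a third way to fit the nuisances of EOPPG. It keeps nearly the accuracy of one-step regression while moving $\Theta(\log(1/\eps))$ steps per round.
\item[(Section \ref{sec:opt})] We extend the lower bound to policy optimization.
\end{description}

\subsection{Notation and definitions}

We write $\E_n$ for the empirical mean and $y_+=\max\{y,0\}$. The norm $\|\cdot\|_p$ is the $L^p$ norm under $\pi^b$, where $p\in\{2,\infty\}$. Constants hidden by $\lesssim$ and $O(\cdot)$ depend only on $C_1$ and $C_2$ below. We set $\beta=\sqrt{C_1}$ and $A=H+R+\log n$.

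\paragraph{Regression oracles.} A \emph{query} $(t,Y)$ consists of a time and a label $Y$, which may be any square-integrable function of the trajectory. The \emph{noise level} of the label is
\[
\nn_t(Y)=\bigl\|\E[Y^2\mid x_t]^{1/2}\bigr\|_p .
\]
An \emph{$(\eps,p)$-oracle} answers with a function $\hat f$ of $x_t$ such that
\begin{equation}\label{eq:oracle}
\|\hat f-\E[Y\mid x_t]\|_p\le\eps\,\nn_t(Y).
\end{equation}
The answer may depend on the MDP, the query and the round, but not otherwise on the $n$ trajectories. This idealizes a learner trained on separate data. For instance, an average of $\eps^{-2}$ labels drawn at $x$ has standard deviation at most $\eps\,\E[Y^2\mid x_t=x]^{1/2}$.

\paragraph{Rounds.} An \emph{$R$-round estimator} knows the spaces, the policies and the numerical parameters of the problem. It submits $R$ successive batches of queries and then outputs $\hat Z$. Each batch may depend on the data, on earlier answers and on internal randomness. Computation is unrestricted. The number of queries may be bounded by any function of $(n,H,R,\eps,C_1,C_2)$, but this bound may not depend on the number of states. We write $\cR_p$ for the infimum, over $R$-round estimators, of the supremum of $\E(\hat Z-Z(\theta))^2$ over all $(\eps,p)$-oracles and all problems satisfying the following assumptions.

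\paragraph{Assumptions.} Throughout, $H\ge5$, $R\ge1$, $n\ge2$ and $n^{-1/2}\le\eps\le1$. For fixed $C_2\ge C_1>1$ and all $t\le u$,
\[
0\le r_t\le1,\qquad |g_t|\le1,\qquad \pi^\theta_t\le C_1\pi^b_t,\qquad \E[\nu_{t:u}\mid x_u]\le C_2 .
\]
The last condition says that the data cover each policy that switches once from $\pi^b$ to $\pi^\theta$. It follows from all-policy concentrability \citep{CJ}. \citet{KU} assume only the case $t=0$. Our lower bounds therefore hold in their setting, while our upper bounds use more coverage than they do.

\subsection{Related literature}

\subsubsection{Off-policy estimation}

The closest work is \citet{KU}, which builds on the efficiency theory for policy values in \citet{DRL}. \citet{HJ} and \citet{Ni} also derive Cram\'er--Rao bounds for gradients, and the latter attain theirs by a backward recursion of fits. Recent work gives further guarantees for recursive reweighting \citep{LJ,vK}. Multi-step importance-weighted labels, which shorten such recursions, go back to \citet{PSS}. We know of no earlier lower bound on the number of consecutive fits in off-policy estimation.

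Statistical lower bounds under value-function realizability are proved by \citet{FKSX} and \citet{JRSW}. Like them, and like \citet{RR}, we hide a small structure behind a random labeling of a very large space. Our question differs from theirs because the regression oracle makes our instances easy when enough rounds are allowed.

\subsubsection{Other literature}

\paragraph{Black-box nuisances.} \citet{BKW} and \citet{JS} prove that first-order debiasing is optimal when only the accuracy of given nuisance estimates is known. The term $\eps^4$ in \eqref{eq:Phi} is the counterpart of their rate. Guarantee \eqref{eq:oracle} is a conditional analogue of a variance-scaled statistical query \citep{K,FGRVX}. \citet{RF} compare the power of regression on one state and on two states in online exploration.

\paragraph{Parallel computation.} Revealing a hard instance a little at a time is a standard way to bound rounds, in pointer chasing \citep{NW} and in convex optimization \citep{Nem}. Our estimator uses the telescoping identity behind doubly robust evaluation \citep{JL}. It also borrows from multilevel Monte Carlo \citep{G} and the parareal method \citep{LMT} the idea that a small correction can be computed with low relative accuracy.

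\section{Lower Bound for Estimating $Z(\theta)$ in $R$ Rounds}\label{sec:lower}

Define the integers
\begin{equation}\label{eq:Lm}
L_0=\bigl\lceil1+\log_\beta(6H^2/\eps)\bigr\rceil,\qquad
m=\bigl\lceil1+\log_\beta(6H^2\sqrt n)\bigr\rceil\ge L_0 .
\end{equation}
Roughly, one regression can see across $L_0$ time steps, and importance sampling with $n$ trajectories can see across $m$.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $R$-round estimator of $Z=Z(0)$ there are an MDP with two actions, policies satisfying our assumptions, and an oracle such that
\[
\Pr(\hat Z Z\le0)\ge\frac13
\qquad\text{and}\qquad
Z^2\gtrsim H^{-4}\,\Phi\Bigl(\frac{\eps}{6C_1H^2}\Bigr).
\]
If $2RL_0+m\le H-5$, then moreover $|Z|\ge1/(8\mathrm e)$. The policies $\pi^0$ and $\pi^b$ have the same state distribution at each time, and the oracle satisfies
\begin{equation}\label{eq:pointwise}
|\hat f(x)-\E[Y\mid x_t=x]|\le\eps\,\E[Y^2\mid x_t=x]^{1/2}\quad\text{for every }x .
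\end{equation}
In particular, $\cR_p\gtrsim H^{-4}\Phi(\eps/(6C_1H^2))$ for both $p=2$ and $p=\infty$.
\end{theorem}

Thus, when $n\le C_1^{H/2}$ and $H$ is large, even the sign of a gradient of constant size cannot be found reliably without $\Omega(H/\log(H/\eps))$ rounds. This rules out a doubling scheme. Since \eqref{eq:pointwise} implies $\|\hat f-\E[Y\mid x_t]\|_2\le\eps\|Y\|_\infty$, the conclusion also holds for the customary oracle with bounded labels.

In the hard MDP, the first action influences a bit that survives only while the target policy is followed. At each time the bit is encoded by a new random labeling of the states. A regression reveals a labeling only if a nearby one is already known, so knowledge spreads inward from the two ends by at most $L_0$ steps per round. The data must bridge whatever gap remains. We can slow this process by weakening a transition, at the cost of shrinking $Z$. A weak transition placed where one round stops also hinders the next stage, so it counts twice. A transition weaker than $\eps$ blocks one end entirely. These two effects give the last two terms of \eqref{eq:Phi}.

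\section{Policy Gradient Estimation in $R$ Rounds}

The obvious compromise between the two approaches of \citet{KU} is to move $H/R$ steps per regression. The resulting bound on the nuisance error is of order $R\eps C_1^{H/(2R)}$, which loses an exponential factor. We avoid this loss by taking long steps and then correcting their errors.

\subsection{The Algorithm}\label{sec:alg}

Fix a term $(T',T)$ of \eqref{eq:Z}. Put $w_{T'}=\tilde\nu_{T'}g_{T'}$ and $w_t=\tilde\nu_t$ for $t\ne T'$, and let $W_{t,u}=\prod_{k=t+1}^uw_k$. The term equals $\E[w_0W_{0,T}r_T]$. We use only that $w_t$ is a known function of $x_t$ with $|w_t|\le\tilde\nu_t$.

A \emph{backward piece at time $u$} is a known function $Y$ of $(x_u,r_u,x_{u+1},\dots)$. For any functions $\hat f_k$ of $x_{u-k}$ and any $t\le u-\ell$,
\begin{equation}\label{eq:tele}
W_{t,u}Y=W_{t,u}(Y-\hat f_0)+\sum_{k=1}^{\ell}W_{t,u-k}\bigl(w_{u-k+1}\hat f_{k-1}-\hat f_k\bigr)+W_{t,u-\ell}\hat f_\ell .
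\end{equation}
Algorithm \ref{alg:split} applies this identity repeatedly. It gives each active piece a \emph{type} $(i,j)$, which records that its noise level is at most about $\beta^{-i}$ and its conditional mean at most about $\beta^{-j}$. A piece is moved until the bound on its regression error reaches the bound on its conditional mean. For a sufficiently large constant $c_0=c_0(C_1,C_2)$, set
\[
\be=c_0A^3\eps,\qquad L=\lceil\log_\beta(1/\be)\rceil .
\]
The algorithm is needed only when $\be<1$, so that $L\ge1$.

\begin{algorithm}[t]
\caption{Backward splitting of $r_T$ with stopping time $t^*\le T$}\label{alg:split}
\begin{algorithmic}
\STATE Start with one active piece, $r_T$, at time $T$ and of type $(0,0)$
\FOR{rounds $1,\dots,R$}
\FOR{each active piece $Y$, at time $u$ and of type $(i,j)$, in parallel}
\STATE Set $\ell=\min\{L-(j-i),\,u-t^*\}$
\STATE For $k=0,\dots,\ell$, let $\hat f_k$ answer the query $(u-k,\,W_{u-k,u}Y)$
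\STATE Replace $Y$ by the following pieces:
\STATE \quad (a) $Y-\hat f_0$ at time $u$, set aside as \emph{residual}
\STATE \quad (b) for $k=1,\dots,\ell$: $w_{u-k+1}\hat f_{k-1}-\hat f_k$ at time $u-k$, active of type $(j,\,i+L-k)$
\STATE \quad (c) $\hat f_\ell$ at time $u-\ell$, set aside as \emph{arrived} if $u-\ell=t^*$, and otherwise active of type $(j,j)$
\ENDFOR
\STATE Add together active pieces that have the same time and type
\ENDFOR
\STATE Return all residual, arrived and active pieces
\end{algorithmic}
\end{algorithm}

Each returned piece receives two nominal sizes,
\[
(\lambda,\tau)=\begin{cases}(1,1)&\text{if it has arrived},\\(1,\be)&\text{if it is residual},\\(\beta^{-i},\beta^{-j})&\text{if it is active of type }(i,j).\end{cases}
\]

\emph{Forward splitting} is the mirror image. A forward piece at time $t$ is a known function $X$ of $(x_0,r_0,\dots,r_{t-1},x_t)$. We start from $w_0$ at time $0$ and move toward a stopping time $u$. The answers $\hat f_k$ come from the queries $(t+k,XW_{t,t+k})$, and the new pieces are $X-\hat f_0$, $\hat f_{k-1}w_{t+k}-\hat f_k$ and $\hat f_\ell$, with the same types and sizes as before.

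We run backward splitting with stopping time $0$, and forward splitting with every stopping time $u\le T$. No run uses the answers of another, so together they take $R$ rounds. By \eqref{eq:tele},
\begin{equation}\label{eq:pairs}
w_0W_{0,T}r_T=\sum_{(X,Y)}XW_{t,u}Y .
\end{equation}
Here $Y$ ranges over the backward pieces and $u$ is its time, while $X$ ranges over the forward pieces for stopping time $u$ and $t$ is its time. We estimate the mean of \eqref{eq:pairs} by
\begin{equation}\label{eq:est}
\sum_{(X,Y)}\E_n[XW_{t,u}Y]\;\mathbf 1\bigl\{\lambda_X\lambda_Y\beta^{u-t}/\sqrt n\le\tau_X\tau_Y\bigr\}.
\end{equation}
That is, we keep a summand when its nominal standard error is smaller than the nominal bias from dropping it. Summing over $(T',T)$ gives $\hat Z$.

\begin{theorem}[Upper bound]\label{thm:upper}
We have $\cR_\infty\lesssim A^{O(1)}\Phi(\be)$, and $A^{O(1)}$ queries suffice.
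\end{theorem}

Theorems \ref{thm:lower} and \ref{thm:upper} match up to factors polynomial in $A$, in the risk and in $\eps$. With only an $L^2$ guarantee, one term of our upper bound is weaker.

\begin{theorem}[$L^2$ oracles]\label{thm:L2}
Let $\Phi_2=\Phi$ if $R=1$. If $R\ge2$, let $\Phi_2$ be $\Phi$ with $\kappa\eps^{2R}$ replaced by $(\kappa\eps^{2R})^{4/5}$. Then $\cR_2\le A^{O(R)}\Phi_2(\be)$.
\end{theorem}

\subsection{Special Cases}

Let $n\to\infty$ and $\eps=n^{-\alpha}$ with $0<\alpha<1/2$.

\begin{example}[Fixed number of rounds]
Fix $R$ and let $C_1^H=n^{h+o(1)}$ with $h>0$. Then $A^{O(R)}=n^{o(1)}$, and $\cR_\infty=n^{-\varrho+o(1)}$ with
\[
\varrho=\max\Bigl\{1-h,\ \min\Bigl\{1,\ 4\alpha,\ \max\bigl\{2\alpha,\tfrac{1-h}2+(R+1)\alpha\bigr\},\ \bigl(\tfrac{1-h}2+2R\alpha\bigr)_+\Bigr\}\Bigr\}.
\]
Two thresholds hold for both values of $p$. First, $\cR_p\to0$ if $h<1+4R\alpha$, while $\cR_p$ stays bounded away from zero if $h>1+4R\alpha$. Second, for $\alpha\ge1/4$,
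\[
\cR_p=n^{-1+o(1)}\quad\text{if and only if}\quad h\le2(R+1)\alpha-1 .
\]
The power $4/5$ does not affect this threshold: if $R\ge2$ and $\kappa\eps^{R+1}\le n^{-1+o(1)}$, then $\kappa\eps^{2R}\le n^{-5/4+o(1)}$.
\end{example}

\begin{example}[Monte-Carlo approach]
For $R=1$ the second threshold reads $\eps^2C_1^{H/2}\le n^{-1/2+o(1)}$. The left side is the product of the error bounds $\eps C_1^{t/2}$ and $\eps C_1^{(H-t)/2}$ for Monte-Carlo fits of the density ratio and the $q$-function. So the exponential sample size at which the higher-order terms of \citet{KU} become negligible is necessary for every one-round method.
\end{example}

\begin{example}[Long horizons]
Let $H/\log n\to\infty$ with $H=n^{o(1)}$, and suppose that
\[
R/R_0\to y\in(0,\infty),\qquad\text{where}\quad R_0=\frac{H\log C_1}{4\log(1/\eps)} .
\]
Then $\kappa=n^{-1/2}\eps^{-2R_0}$ and $R_0\to\infty$. Theorems \ref{thm:lower} and \ref{thm:upper} give
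\[
\cR_\infty=n^{o(1)}\times\begin{cases}1&\text{if }y<1,\\ \eps^2&\text{if }1<y<2,\\ \eps^4+1/n&\text{if }y>2.\end{cases}
\]
Consistency becomes possible when the forward and backward fits meet. Further rounds then give no polynomial improvement until each of them has crossed the whole horizon.
\end{example}

\subsection{Estimation of Nuisance Functions}\label{sec:nuis}

EOPPG uses the $q$-function $q_t=\sum_{T\ge t}\E[\nu_{t+1:T}r_T\mid x_t]$, the density ratio $\mu_t=\E[\nu_{0:t}\mid x_t]$, and their derivatives in $\theta$. By Theorem 9 of \citet{KU}, these derivatives are
\[
d^q_t=\sum_{t<T'\le T}\E[\nu_{t+1:T}g_{T'}r_T\mid x_t],\qquad d^\mu_t=\sum_{T'\le t}\E[\nu_{0:t}g_{T'}\mid x_t].
\]
We fit each summand by splitting with stopping time $t$ and adding up the arrived pieces.

\begin{theorem}[Nuisance rates]\label{thm:nuis}
Let $p\in\{2,\infty\}$ and $\be<1$. In $R$ rounds, all the functions $q_t,\mu_t,d^q_t,d^\mu_t$ can be estimated with $L^p$ error $\lesssim A^{O(1)}\bigl(\be+\be^{R/2}C_1^{H/4}\bigr)$.
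\end{theorem}

The error is $A^{O(1)}\eps$ once $R\ge2+H\log C_1/(2\log(1/\be))$. At about this number of rounds, the bound $R\eps C_1^{H/(2R)}$ for plain multi-step recursion has only begun to be informative.

\section{Off-policy Optimization in $R$ Rounds}\label{sec:opt}

Labels are unrestricted, so an $R$-round procedure may fit nuisances at many values of $\theta$ and optimize in any way. This does not remove the obstacle.

\begin{theorem}[Regret lower bound]\label{thm:regret}
For every procedure that uses $R$ rounds in total and outputs $\hat\theta\in[-1,1]$, there are an MDP and an oracle as in Theorem \ref{thm:lower} such that $J$ is affine and, with probability at least $1/3$,
\[
\max_{|\theta|\le1}J(\theta)-J(\hat\theta)\gtrsim H^{-2}\,\Phi\Bigl(\frac{\eps}{6C_1H^2}\Bigr)^{1/2}.
\]
If $2RL_0+m\le H-5$, this regret is at least $1/(8\mathrm e)$. For every $|\theta|\le1$, the scores are bounded by $1$ and the marginal state density ratios by $3/2$.
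\end{theorem}

For concave $J$, \citet{KU} state a regret bound that is polynomial in $H$ for sufficiently large $n$. Theorem \ref{thm:regret} shows that, with $o(H/\log(H/\eps))$ rounds, the required $n$ is exponential in $H$.

\section{Conclusions}

We characterized the trade-off among samples, regression accuracy and rounds in off-policy gradient estimation. The depth of the recursive approach can be reduced by a logarithmic factor and no more, and double robustness needs twice the depth that consistency does.

The lower bound concerns regressions on one state-action pair. It does not cover fitting a transition model or regressing on pairs of states. The upper bounds require the oracle to be accurate for every label we submit, which is a form of completeness, and we have not optimized their polynomial factors. For $L^2$ oracles and fixed $R$ we found the two thresholds, but we do not know whether the power $4/5$ is needed between them.

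\appendix
\section{Proofs}

\subsection{Proofs of Theorems \ref{thm:lower} and \ref{thm:regret}}

Call $e\in\{1,\dots,H-1\}$ an \emph{edge}; it stands for the transition from time $e$ to time $e+1$. A \emph{layout} consists of numbers $\gamma_e\ge0$ and markers $1\le e_0\le e_1\le\dots\le e_{2R+1}\le H-1$ such that
\begin{equation}\label{eq:layout}
\sum_{e=e_{k-1}}^{e_k}(1+\gamma_e)\ge\begin{cases}m&\text{for }k=R+1,\\L_0&\text{for the other }k\in\{1,\dots,2R+1\}.\end{cases}
\end{equation}
Consecutive sums share an edge. The \emph{cost} of the layout is $\Gamma=\sum_e\gamma_e$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Parts 1--3 turn any layout into a hard instance with $|Z|\ge\beta^{-\Gamma}/(8\mathrm e)$, and Part 4 chooses the layout. All limits are taken as $N\to\infty$, with the other parameters and the bound $Q$ on the number of queries fixed.

\medskip\noindent\textbf{Part 1: the MDP.}
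For $\rho=0,\dots,R$, put
\[
t_\rho=e_\rho,\qquad u_\rho=e_{2R+1-\rho}+1,\qquad \cK_\rho=\{1,\dots,t_\rho\}\cup\{u_\rho,\dots,H\}.
\]
Draw independent uniform signs $\sigma$ and $\zeta_t(i)$, for $1\le t\le H$ and $1\le i\le N$. Let $\delta_e=(1-1/H)\beta^{-\gamma_e}$, except that $\delta_{t_R}$ is also multiplied by $\sigma$.

The actions are $\pm1$, and there is a single initial state. At times $t\ge1$ the state space is $\{1,\dots,N\}\times\{\pm1\}$, with labeling $z_t(i,y)=y\zeta_t(i)$. We abbreviate $z_t(s_t)$ to $z_t$. The transitions are
\[
p(s_1\mid a_0)=\frac{1+a_0z_1/2}{2N},\qquad
p(s_{e+1}\mid s_e,a_e)=\frac{1+b_ez_ez_{e+1}}{2N},\qquad b_e=\delta_e\mathbf 1\{a_e=1\}.
\]
The only nonzero reward is $r_H=(1+z_H)/2$. At time $0$, let $\pi^\theta_0(a)=(1+\theta a/2)/2$ and $\pi^b_0=\pi^0_0$. At later times the target policy always plays $1$, and the behavior policy plays $1$ with probability $1/C_1$.

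Each labeling is balanced, so the kernels on the edges are doubly stochastic. At $\theta=0$, every $s_u$ with $u\ge1$ is therefore uniform under any policy that switches from $\pi^b$ to $\pi^0$. Hence $\E[\nu_{t:u}\mid x_u]=\tilde\nu_u\le C_1$, and our assumptions hold. Under $\pi^\theta$, the mean of $z_1$ is $\theta/4$, and edge $e$ multiplies the mean by $\delta_e$. Thus
\begin{equation}\label{eq:J}
J(\theta)=\frac12+\frac\theta8\prod_e\delta_e,\qquad \operatorname{sign}Z=\sigma,\qquad |Z|\ge\frac{\beta^{-\Gamma}}{8\mathrm e}.
\end{equation}

Let $P$ be the behavior law. Let $P_*$ be the law under which all states and actions are independent, the states being uniform and the actions drawn from $\pi^b$. The density of $P$ with respect to $P_*$ is
\[
\cL=(1+a_0z_1/2)\prod_e(1+b_ez_ez_{e+1}).
\]
Define $P^\rho$, with density $\cL^\rho$, by setting $b_e=0$ for $t_\rho\le e<u_\rho$. This law depends only on the labelings at times in $\cK_\rho$, and it does not depend on $\sigma$. All these densities lie in $[H^{-H},2^H]$, and each $x_t$ has the same distribution under $P$, $P^\rho$ and $P_*$. We write $\E$, $\E^\rho$ and $\E_*$ for the three expectations.

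\medskip\noindent\textbf{Part 2: the oracle.}
In round $\rho$, the oracle answers $(t,Y)$ with $\E^\rho[Y\mid x_t]$ if this function satisfies \eqref{eq:pointwise}, and with $\E[Y\mid x_t]$ otherwise. So it always satisfies \eqref{eq:pointwise}.

Consider the \emph{simulated run}, in which the answer in round $\rho$ is always $\E^\rho[Y\mid x_t]$. Its queries in round $\rho$ depend only on the data, the internal randomness and the labelings in $\cK_{\rho-1}$. We show that with probability $1-o(1)$ all its answers satisfy \eqref{eq:pointwise}. On that event the real and simulated runs coincide.

Fix a query $(t,Y)$ of round $\rho$ in the simulated run, and a value $x$ of $x_t$. Let $\cK=\cK_{\rho-1}\cup\{t\}$, or $\cK=\cK_{\rho-1}$ if $t=0$. Let $\cG$ be generated by all the actions and by the states at times in $\cK$. Write $\|\cdot\|_{x}$ and $\|\cdot\|_{*,x}$ for the $L^2$ norms under $P$ and $P_*$ conditional on $x_t=x$.

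\emph{Unknown labelings average out.} Fix $\eta>0$. We claim that with probability $1-o(1)$, for all queries, all $x$ and all nonempty $U\subseteq\{1,\dots,H\}\setminus\cK$,
\begin{equation}\label{eq:avg}
\Bigl\|\E_*\Bigl[Y\prod_{j\in U}z_j\Bigm|\cG\Bigr]\Bigr\|_{*,x}\le\eta\|Y\|_{*,x}.
\end{equation}
To see this, fix $U$ disjoint from $\cK_{\rho-1}$ and let $j=\min U$. Condition on the data, the internal randomness, $\sigma$, all labelings other than $\zeta_j$, and the at most $n$ values $\zeta_j(i)$ at indices visited by the data. This determines the query, and there is nothing to prove if $t\in U$. The other values $\zeta_j(i)$ do not enter the likelihood of the data, so they remain independent uniform signs.

Let $F(s)=\E_*[Y\prod_{k\in U\setminus\{j\}}z_k\mid\cG,s_j=s]$ and $F_i=(F(i,1)-F(i,-1))/2$. These functions are fixed by the conditioning, and $\sum_i\|F_i\|_{*,x}^2\le N\|Y\|_{*,x}^2$. The conditional expectation in \eqref{eq:avg} equals $N^{-1}\sum_i\zeta_j(i)F_i$. The visited indices contribute at most $\sqrt{n/N}\,\|Y\|_{*,x}$ to its norm. In any Hilbert space, the fourth moment of the norm of a sum of vectors $F_i$ with independent uniform signs is at most $3(\sum_i\|F_i\|^2)^2$. Hence the norm of the remaining part has fourth moment at most $3N^{-2}\|Y\|_{*,x}^4$. For large $N$, Markov's inequality shows that \eqref{eq:avg} fails with probability at most $48\eta^{-4}N^{-2}$. A union bound over $Q$ queries, $4N$ values of $x$ and $2^H$ sets $U$ proves the claim.

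Now expand $\cL$ as a multilinear polynomial in the variables $z_j$, $j\notin\cK$. Its coefficients are $\cG$-measurable, their absolute values have bounds summing to at most $2^H$, and its constant term is $\tilde\cL=\E_*[\cL\mid\cG]\ge H^{-H}$. Since $\E[Y\mid\cG]=\E_*[Y\cL\mid\cG]/\tilde\cL$, inequality \eqref{eq:avg} gives
\[
\bigl\|\E[Y\mid\cG]-\E_*[Y\mid\cG]\bigr\|_{*,x}\le(2H)^H\eta\|Y\|_{*,x}.
\]
The same holds for $\E^\rho[Y\mid\cG]$. Put $Y'=\E[Y\mid\cG]$. The conditional $L^2$ norms under the three laws are equivalent, with constants depending only on $H$. We may therefore choose $\eta=\eta(H,\eps)$ so that
\begin{equation}\label{eq:half}
\bigl|\E^\rho[Y-Y'\mid x_t=x]\bigr|\le(\eps/2)\|Y\|_x .
\end{equation}

\emph{Distant labelings are too faint to see.} Put $\tilde\cL^\rho=\E_*[\cL^\rho\mid\cG]$. By the Cauchy--Schwarz and Jensen inequalities,
\begin{equation}\label{eq:cs}
\bigl|\E^\rho[Y'\mid x_t=x]-\E[Y\mid x_t=x]\bigr|\le\|Y\|_x\,\|\tilde\cL^\rho/\tilde\cL-1\|_x .
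\end{equation}
Averaging out the states outside $\cK$ one at a time gives
\[
\tilde\cL=(1+a_0z_1/2)\prod_{(i,j)}(1+B_{ij}),\qquad B_{ij}=z_iz_j\prod_{e=i}^{j-1}b_e,
\]
where $(i,j)$ ranges over pairs of consecutive elements of $\cK$. We obtain $\tilde\cL^\rho$ by deleting the factors whose edges meet $[t_\rho,u_\rho-1]$. At most two factors are deleted, and each has $i=t_{\rho-1}$ or $j=u_{\rho-1}$. The edges of a deleted factor therefore include all of $[t_{\rho-1},t_\rho]$ or all of $[u_\rho-1,u_{\rho-1}-1]$. Both intervals appear in \eqref{eq:layout}.

Under $P$, the actions $a_e$ with $e\ge1$ and $e\ne t$ are jointly independent of $x_t$. Each equals $1$ with probability $\beta^{-2}$, independently of the others. By \eqref{eq:layout}, every deleted factor has $\|B_{ij}\|_x\le\beta^{1-L_0}$, where the extra $\beta$ allows for $e=t$. Also $|B_{ij}|\le1-1/H$. For $|B|,|B'|\le1-1/H$ we have
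\[
\bigl|(1+B)^{-1}(1+B')^{-1}-1\bigr|\le H^2(2|B|+|B'|).
\]
It follows from \eqref{eq:Lm} that $\|\tilde\cL^\rho/\tilde\cL-1\|_x\le3H^2\beta^{1-L_0}\le\eps/2$. Together with \eqref{eq:half} and \eqref{eq:cs}, this proves \eqref{eq:pointwise} for the simulated answers.

\medskip\noindent\textbf{Part 3: the sign stays hidden.}
Condition on the labelings in $\cK_R$, which are independent of $\sigma$. The output of the simulated run is then a function of the data and the internal randomness.

Consider the event that, at each time $t\ge1$, the $n$ observed states have distinct first coordinates. It has probability $1-o(1)$ under $P_*^n$, and hence under any law with density at most $2^{Hn}$. On this event the unknown labels of different trajectories are independent. Averaging the likelihood over them gives the $n$-fold product of the density
\[
\cL^R\,(1+B_{t_Ru_R}).
\]
Call the corresponding law $\bar P_\sigma$. Given $\sigma$, the law of the data is thus within $o(1)$ of $\bar P_\sigma^n$ in total variation. By \eqref{eq:layout} with $k=R+1$,
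\[
\chi^2(\bar P_\sigma\,\|\,P^R)=\E^R[B_{t_Ru_R}^2]\le\beta^{-2m}\le\frac1{36n}.
\]
So each $\bar P^n_\sigma$ is within $\frac12(\mathrm e^{1/36}-1)^{1/2}<0.1$ of $(P^R)^n$ in total variation. Any guess of $\sigma$ in the simulated run is wrong with probability at least $0.4-o(1)$. By Part 2, the real run has $\Pr(\hat ZZ\le0)\ge1/3$ for large $N$. This is an average over $(\sigma,\zeta)$, so it also holds for some fixed choice of them.

\medskip\noindent\textbf{Part 4: choosing the layout.}
Put $H'=H-5$. We describe four layouts, all with $e_0=1$, and with $\gamma_e=0$ unless specified. The \emph{spacings} of a layout are the differences $e_k-e_{k-1}$. For $y\ge0$ write $\langle y\rangle=\lfloor y\rfloor+1$.
\begin{enumerate}
\item Put every marker at $1$, and let $\gamma_1=m$. The cost is $m$.
\item Put $e_0,\dots,e_R$ at $1$ and the other markers at $H-1$. Let $\gamma_1=\gamma_{H-1}=\max\{L_0,(m-H')/2\}$. The cost is $\max\{2L_0,m-H'\}$.
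\item Let $\gamma=((R-1)L_0+m-H')_+/2$, and suppose that $\Gamma_3:=L_0+\gamma\le\min\{2L_0,m\}$. Put $e_0,\dots,e_R$ at $1$. Take the remaining spacings to be $\langle m-L_0-\gamma\rangle$, $\langle L_0-\gamma\rangle$ and $R-1$ copies of $L_0$. Let $\gamma_1=L_0$ and $\gamma_{e_{R+1}}=\gamma$. The cost is $\Gamma_3$.
\item Let $\gamma=(2RL_0+m-H')_+/4$, and suppose that $\Gamma_4:=2\gamma\le\min\{2L_0,m\}$. Take the three middle spacings to be $\langle L_0-\gamma\rangle$, $\langle m-2\gamma\rangle$, $\langle L_0-\gamma\rangle$, and all others to be $L_0$. Let $\gamma_{e_R}=\gamma_{e_{R+1}}=\gamma$. The cost is $\Gamma_4$.
\end{enumerate}
In the last two cases the spacings sum to at most $H'+3$, so the last marker is at most $H-1$. In all four cases \eqref{eq:layout} holds by construction. The side condition in case 3 or 4 holds whenever its cost is the least of $m,2L_0,\Gamma_3,\Gamma_4$. Hence some layout has
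\[
\Gamma\le\max\bigl\{m-H',\ \min\{m,2L_0,\Gamma_3,\Gamma_4\}\bigr\}.
\]
In particular, $\Gamma=0$ if $2RL_0+m\le H'$. In general, with $\eps_0=\beta^{-L_0}$ and $\kappa_0=\beta^{H'-m}$,
\[
\beta^{-2\Gamma}\ge\min\Bigl\{\kappa_0^2,\ \max\bigl\{\beta^{-2m},\ \eps_0^4,\ \min\{\eps_0^2,\kappa_0\eps_0^{R+1}\},\ \min\{1,\kappa_0\eps_0^{2R}\}\bigr\}\Bigr\}.
\]
By \eqref{eq:Lm}, we have $\eps_0\ge\eps/(6C_1H^2)$, $\beta^{-m}\gtrsim H^{-2}n^{-1/2}$ and $\kappa_0\gtrsim H^{-2}\kappa$. With \eqref{eq:J}, this gives the stated bounds on $Z$. Finally, $\hat ZZ\le0$ implies $|\hat Z-Z|\ge|Z|$, and \eqref{eq:pointwise} implies \eqref{eq:oracle} for both values of $p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regret}]
Apply the preceding proof with $\hat\theta$ in place of $\hat Z$. By \eqref{eq:J}, the regret is $|Z|-\hat\theta Z$, which is at least $|Z|$ when $\hat\theta Z\le0$. For $|\theta|\le1$ we have $|g_0|\le1$ and $\pi_0^\theta\le\frac32\pi_0^0$. Since $\pi^\theta$ and $\pi^0$ agree at later times, their state density ratios are at most $3/2$.
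\end{proof}

\subsection{Proofs of Theorems \ref{thm:upper}, \ref{thm:L2} and \ref{thm:nuis}}

We repeatedly use the Markov property in the following form: given $x_t$, the forward pieces at time $t$ are independent of the backward pieces at time $t$.

\begin{lemma}\label{lem:move}
Let $p\in\{2,\infty\}$ and $t\le u$. For a backward piece $Y$ at time $u$ and a forward piece $X$ at time $t$,
\begin{align*}
\|\E[W_{t,u}Y\mid x_t]\|_p&\le C_2\|\E[Y\mid x_u]\|_p,&\nn_t(W_{t,u}Y)&\le C_2\beta^{u-t}\nn_u(Y),\\
\|\E[XW_{t,u}\mid x_u]\|_p&\le C_2\|\E[X\mid x_t]\|_p,&\nn_u(XW_{t,u})&\le C_2\beta^{u-t}\nn_t(X).
\end{align*}
\end{lemma}
\begin{proof}
The positive operator $Kf=\E[\nu_{t+1:u}f(x_u)\mid x_t]$ has adjoint $K^*f=\E[\nu_{t+1:u}f(x_t)\mid x_u]$. Since $K1=1$ and $K^*1\le C_2$, both operators have norm at most $C_2$ on $L^1$ and $L^\infty$, and hence on $L^2$. The inequalities on the left follow from $|W_{t,u}|\le\nu_{t+1:u}$ and the Markov property. Next, $W_{t,u}^2\le C_1^{u-t}\nu_{t+1:u}$ gives
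\[
\E[W_{t,u}^2Y^2\mid x_t]\le C_1^{u-t}K\,\E[Y^2\mid x_u],\qquad
\E[X^2W_{t,u}^2\mid x_u]\le C_1^{u-t}K^*\E[X^2\mid x_t].
\]
Taking $L^{p/2}$ norms proves the inequalities on the right.
\end{proof}

Write $\nn(Y)$ for the noise level of a piece at its own time. Define the \emph{signal} of a backward piece $Y$ at time $u$, and of a forward piece $X$ at time $t$, by
\[
\sg(Y)=\max_{t'\le u}\|\E[W_{t',u}Y\mid x_{t'}]\|_p,\qquad
\sg(X)=\max_{t\le u'\le T}\|\E[XW_{t,u'}\mid x_{u'}]\|_p .
\]
Both $\nn$ and $\sg$ are seminorms on the pieces at a given time.

\begin{lemma}\label{lem:split}
Let $p\in\{2,\infty\}$ and $\be<1$. Backward or forward splitting makes $O(A^4)$ queries and returns $O(A^3)$ pieces. Each returned piece has $\nn\lesssim A\lambda$ and $\sg\lesssim A\tau$. A returned active piece at distance $d$ from the starting time has
\[
\tau\le\lambda\le1,\qquad\lambda\tau\le\be^R\beta^d .
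\]
\end{lemma}
\begin{proof}
We treat backward splitting. The forward case is identical, using the second line of Lemma \ref{lem:move}.

By induction, an active piece of type $(i,j)$ at time $u$ after $\rho$ rounds satisfies
\begin{equation}\label{eq:inv}
0\le i\le j\le i+L,\qquad T-u=\rho L-i-j .
\end{equation}
Indeed, a new active piece at time $u-k$ has type $(j,i+L-k)$ with $0\le k\le L-(j-i)$. This includes piece (c), for which $k=L-(j-i)$. Since $\beta^{-L}\le\be$, the last claim of the lemma follows from \eqref{eq:inv}. By \eqref{eq:inv} again, a type is determined by $u$ and $j-i$, so each round has at most $(H+1)(L+1)$ active pieces. As $L\lesssim A$, this gives the two counts.

It remains to bound the sizes. Let $\eps'=\eps\beta^L\le\beta/(c_0A^3)$. Consider an active piece $Y$ of type $(i,j)$ at time $u$, and put $S=\beta^j\sg(Y)$ and $M=\beta^i\nn(Y)$. Let $f_k=\E[W_{u-k,u}Y\mid x_{u-k}]$ and $\Delta_k=\hat f_k-f_k$. By \eqref{eq:oracle} and Lemma \ref{lem:move}, for $k\le\ell$,
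\[
\|f_k\|_p\le S\beta^{-j},\qquad
\|\Delta_k\|_p\le C_2\eps'M\beta^{-(i+L-k)}\le C_2\eps'M\beta^{-j}.
\]
The Markov property gives $\E[w_{u-k+1}f_{k-1}\mid x_{u-k}]=f_k$. Piece (b) therefore has conditional mean $\E[w_{u-k+1}\Delta_{k-1}\mid x_{u-k}]-\Delta_k$, and piece (a) has conditional mean $-\Delta_0$. The Markov property also gives $\sg(f_\ell)\le\sg(Y)$. By Lemma \ref{lem:move}, the new pieces satisfy
\begin{equation}\label{eq:children}
\begin{array}{lll}
\text{(a)}&\sg\lesssim\eps M,&\nn\lesssim M,\\[2pt]
\text{(b)}&\sg\lesssim\eps'M\beta^{-(i+L-k)},&\nn\lesssim(S+\eps'M)\beta^{-j},\\[2pt]
\text{(c)}&\sg\le(S+C_2^2\eps'M)\beta^{-j},\quad&\nn\lesssim(S+\eps'M)\beta^{-j}.
\end{array}
\end{equation}
The coefficient of $S$ in the signal of (c) is exactly one, and this prevents growth exponential in $R$.

Let $S_\rho$ and $M_\rho$ be the sums of $S$ and $M$ over the active pieces after $\rho$ rounds. Adding pieces of equal type cannot increase these sums. So, for some $c=c(C_1,C_2)\ge1$,
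\[
S_0,M_0\le c,\qquad S_{\rho+1}\le S_\rho+cL\eps'M_\rho,\qquad M_{\rho+1}\le cL(S_\rho+\eps'M_\rho).
\]
Since $L\le1+\log n/\log C_1$, a large enough $c_0$ ensures that $\eps'\le1/(3c^2L^2R)$. Induction then gives $S_\rho\le c(1+\rho/R)$ and $M_\rho\le3c^2L$ for all $\rho\le R$. This bounds the returned active pieces, and \eqref{eq:children} bounds the residual and arrived pieces.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Replacing $\E$ by $\E_n$ in \eqref{eq:Z} gives MSE $\lesssim H^4\kappa^2$, and the estimate $0$ has MSE $\lesssim H^4$. This settles the case $\be\ge1$, and the case in which $\Phi(\be)=\kappa^2$. Otherwise we use \eqref{eq:est}.

The queries do not depend on the data, so the pieces are fixed functions. Let $V=XW_{t,u}Y$ be a summand of \eqref{eq:pairs}. By the Markov property and Lemmas \ref{lem:move} and \ref{lem:split},
\begin{align}
|\E V|&=\bigl|\E\bigl[\E[X\mid x_t]\,\E[W_{t,u}Y\mid x_t]\bigr]\bigr|\le\sg(X)\sg(Y)\lesssim A^2\tau_X\tau_Y,\label{eq:bias}\\
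\E V^2&=\E\bigl[\E[X^2\mid x_t]\,\E[W_{t,u}^2Y^2\mid x_t]\bigr]\lesssim\bigl(A^2\lambda_X\lambda_Y\beta^{u-t}\bigr)^2.\label{eq:var}
\end{align}
Whether it is kept or dropped, this summand contributes a root-mean-square error $\lesssim A^2\omega$, where
\[
\omega=\min\bigl\{\tau_X\tau_Y,\ \lambda_X\lambda_Y\beta^{u-t}/\sqrt n\bigr\},
\qquad
\omega^2\le(\lambda_X\tau_X)(\lambda_Y\tau_Y)\beta^{u-t}/\sqrt n .
\]
There are four cases.
\begin{enumerate}
\item If $X$ or $Y$ has arrived, then $t=u$ and $\omega^2\le1/n$.
\item If both are residual, then $\omega^2\le\be^4$.
\item If both are active, then $\lambda_X\tau_X\le\be^R\beta^t$ and $\lambda_Y\tau_Y\le\be^R\beta^{T-u}$. Since $\beta^T/\sqrt n\le\kappa$, we get $\omega^2\le\min\{1,\kappa\be^{2R}\}$.
\item If one is residual and the other is active, then the residual piece has $\lambda\tau=\be$. The same calculation gives $\omega^2\le\min\{\be^2,\kappa\be^{R+1}\}$.
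\end{enumerate}
There are $O(A^6)$ summands for each of the $O(A^2)$ terms in \eqref{eq:Z}. Minkowski's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:L2}]
The preceding proof used $p=\infty$ only in \eqref{eq:var}. To replace that step, we clip the answers. If all active pieces are bounded in absolute value by a known number $B$, then $|f_k|\le C_2B$ by Lemma \ref{lem:move}. Clipping $\hat f_k$ to $[-C_2B,C_2B]$ cannot increase $\|\Delta_k\|_2$, so Lemma \ref{lem:split} remains valid. The pieces formed in that round are bounded by $O(A^3B)$. Hence all pieces are bounded by $A^{O(R)}$.

Bounding either $X$ or $Y$ in this way and applying Lemma \ref{lem:move} to the other gives
\[
(\E V^2)^{1/2}\le A^{O(R)}\min\{\lambda_X,\lambda_Y\}\,\beta^{u-t}.
\]
Accordingly, replace $\lambda_X\lambda_Y$ by $\min\{\lambda_X,\lambda_Y\}$ in \eqref{eq:est} and in $\omega$. Nothing changes if $\lambda_X=1$ or $\lambda_Y=1$. This covers cases 1, 2 and 4. It also covers case 3 when $R=1$, since every active piece then has $i=0$.

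In the remaining case, put $\lambda=\lambda_X\lambda_Y$ and $\tau=\tau_X\tau_Y\le\lambda$. Then $\omega\le\tau\le1$ and $\omega\le\sqrt\lambda\,\beta^{u-t}/\sqrt n$, so
\[
\omega^{5/2}\le\tau^{3/2}\sqrt\lambda\,\beta^{u-t}/\sqrt n\le\tau\lambda\beta^{u-t}/\sqrt n\le\kappa\be^{2R}.
\]
Thus $\omega^2\le\min\{1,(\kappa\be^{2R})^{4/5}\}$, and we conclude as before.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nuis}]
Each nuisance is a sum of at most $(H+1)^2$ functions of the form $\E[W_{t,T}r_T\mid x_t]$ or $\E[w_0W_{0,t}\mid x_t]$, with known weights satisfying $|w_k|\le\tilde\nu_k$. For the first form, backward splitting with stopping time $t$ gives
\[
\E[W_{t,T}r_T\mid x_t]=\sum_Y\E[W_{t,u}Y\mid x_t],
\]
where $u$ is the time of the piece $Y$. An arrived piece is a function of $x_t$, so it equals its own term in this sum. Every other term has norm at most $\sg(Y)\lesssim A\tau$ by Lemma \ref{lem:split}. Here $\tau=\be$ for a residual piece, and $\tau\le\sqrt{\lambda\tau}\le\be^{R/2}C_1^{H/4}$ for an active piece. Summing over the $O(A^3)$ pieces gives the bound. Forward splitting handles the second form in the same way.
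\end{proof}

\end{document}
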